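# A Short Proof of the Smooth Approximation Theorem for Control with $L^\infty$ and Integral Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control objective combines an integral reward with a peak ($L^\infty$) cost, the peak can be tracked by an additional state variable. Dhiman, Kavitha and Hemachandra smooth the dynamics of this variable over a layer of width $\delta$. Their main theorem states that optimizers of the smooth problems are asymptotically optimal for the original problem as $\delta\to0$.

We give a short, self-contained proof that uses no weak topology, no compactness of trajectories and no Maximum theorem. It shows that every $\eta$-optimal control of the smooth problem is $(\delta+\eta)$-optimal for the original one, even against relaxed controls. We assume a finite horizon, a compact control set, continuous data, dynamics Lipschitz in the state, and a continuously differentiable peak function. These are a subset of the original assumptions.

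Separately, we observe that exact optimizers of the smooth problems need not exist under the original assumptions. They do exist under the usual joint convexity condition on the dynamics and the running reward.

## I. Introduction

A classical finite-horizon control problem steers a system $\dot x=f(t,x,u)$ so as to maximize a running reward plus a terminal reward. A second class of problems minimizes the largest value that some function of the state takes along the trajectory (see, e.g., [2]).

Applications often call for both criteria. The operator of a queue pays for cumulative congestion, and must also provide a waiting room that holds the longest line. This leads to the objective

$$
J=\int_0^{t_1}L_r(t,x(t),u(t))\,dt+\Psi(x(t_1))-\max_{t\in[0,t_1]}L_{mx}(t,x(t)).
$$

Dhiman, Kavitha and Hemachandra [1] replace the last term by the terminal value of an auxiliary state $y^\delta$, which obeys an ODE with a smoothing parameter $\delta$. Their main result [1, Theorem 4] says that $J$, evaluated at optimizers of these smooth problems, converges to the relaxed optimal value as $\delta\to0$.

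Their proof uses weak compactness of the relaxed controls, denseness of the pure controls, the Arzelà–Ascoli theorem, an existence theorem, and two applications of Berge's Maximum theorem. It also needs the bound $\|\mathbf y^\delta-\mathbf y^0\|_\infty\le\delta$, where $\mathbf y^0$ is the running maximum. This bound is obtained by induction over the intervals on which $y^\delta$ moves or rests.

Our proof has three steps.

1. A greedy choice of a step control shows that the pure and relaxed values agree (Lemma 1).
2. The bound on $\mathbf y^\delta-\mathbf y^0$ follows from one fact, applied twice: a function that cannot increase while it is positive cannot become positive (Lemma 2).
3. The two objectives therefore differ by at most $\delta$ at every control, so an optimizer of one is $\delta$-optimal for the other (Theorem 1).

The third step makes continuity in the control, and compactness of the control space, unnecessary. Beyond calculus, the proof uses only Gronwall's inequality and the unique solvability of Lipschitz ODEs.

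### Connection to earlier work

The smoothing scheme and the inequality of Lemma 2 are due to [1], where the inequality is used to verify the hypotheses of the Maximum theorem and no rate is stated for the optimizers.

The closest earlier work that we know is by Molina, Rapaport and Ramírez [3], who treat a peak cost alone with a different smoothing. Their convergence proof [3, Proposition 4.2] uses convex velocity sets and compactness of the solutions of a differential inclusion. Our argument for the lower bound in Lemma 2 is the one in their Propositions 3.3 and 4.1, and we apply it to the upper bound as well. Another regularization of state suprema is studied in [4].

The equality of pure and relaxed values is classical [5]. We prove it directly by the extremal shift rule of Krasovskii and Subbotin [6]. The individual devices are thus known. Our contribution is to show that they suffice for the whole theorem, with an explicit error and fewer assumptions.

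### Exact optimizers

The optimizers in [1, Theorem 4] are taken from an existence statement, [1, Lemma 2(ii)]. That statement is false under the assumptions of [1] (Example 1). Theorem 1 applies to every exact optimizer whenever there is one, and also to approximate optimizers, which always exist. Proposition 1 restores exact existence under a convexity condition, and is not used in the proof of Theorem 1.

Section II describes the problem and Section III treats relaxed controls. The main theorem is proved in Section IV and applied to a queue in Section V. Section VI concludes.

## Notation

Bold letters denote functions of time on $T=[0,t_1]$, where $0<t_1<\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $T$, and $a^+=\max\{a,0\}$. Solutions of ODEs are absolutely continuous and satisfy the equation almost everywhere (a.e.). The initial state $x_0\in\mathbb R^n$ is fixed and is omitted from the notation.

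## II. Model description

Let $U\subset\mathbb R^p$, and let $\mathcal U$ be the set of measurable maps $\mathbf u:T\to U$, called *pure* controls. The problem is

$$
v_p:=\sup_{\mathbf u\in\mathcal U}J(\mathbf u),\qquad
J(\mathbf u):=\int_0^{t_1}L_r(t,x(t),u(t))\,dt+\Psi(x(t_1))-\max_{t\in T}L_{mx}(t,x(t)), \tag{1}
$$

subject to

$$
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0. \tag{2}
$$

Here $f:T\times\mathbb R^n\times U\to\mathbb R^n$, and $L_r$, $\Psi$ and $L_{mx}$ are real valued.

## III. Existence results

We use the following assumptions.

- **B.0** The set $U$ is nonempty and compact.
- **B.1** The function $f$ is continuous, and $|f(t,x,w)-f(t,x',w)|\le K_f|x-x'|$ for some constant $K_f$ and all $t,x,x',w$.
- **B.2** The functions $L_r$ and $\Psi$ are continuous, and $L_{mx}$ is continuously differentiable.

All three are contained in assumptions A.0–A.5 of [1]. That paper also requires convexity of $f(t,x,U)$ and further global Lipschitz and growth bounds, which we do not need.

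### A. Relaxed controls

A *relaxed* control is a measurable map $\boldsymbol\sigma$ from $T$ to the probability measures on $U$. Let $\mathscr S$ be the set of these maps. Identifying points with Dirac measures gives $\mathcal U\subset\mathscr S$. For a continuous function $g$, write

$$
g(\cdots,\sigma(t)):=\int_U g(\cdots,w)\,\sigma(t,dw).
$$

With this convention, (2) has a unique solution $\mathbf x_{\boldsymbol\sigma}$ for each $\boldsymbol\sigma\in\mathscr S$. Indeed, its right-hand side is measurable in $t$, Lipschitz in $x$, and bounded by $\max_{T\times U}|f(\cdot,0,\cdot)|+K_f|x|$. By Gronwall's inequality, all these solutions stay in one closed ball $B_0$. Hence (1) defines a bounded function $J$ on $\mathscr S$. Its supremum is the relaxed value

$$
v_r:=\sup_{\boldsymbol\sigma\in\mathscr S}J(\boldsymbol\sigma)\ \ge\ v_p.
$$

### B. Existence of $\epsilon$-optimal pure controls

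To imitate a relaxed control, we choose at each grid time the action that pushes hardest against the error accumulated so far.

**Lemma 1 (No relaxation gap).** *Assume B.0–B.2. For every $\boldsymbol\sigma\in\mathscr S$ there are piecewise constant $\mathbf u_N\in\mathcal U$ with $J(\mathbf u_N)\to J(\boldsymbol\sigma)$. Hence $v_p=v_r$.*

**Proof:** Put $\mathbf x=\mathbf x_{\boldsymbol\sigma}$ and

$$
g(t,w):=\big(f(t,x(t),w),\ L_r(t,x(t),w)\big)\in\mathbb R^{n+1}.
$$

On the compact set $T\times U$, this function has a bound $M$ and a modulus of continuity $\omega$. Let $h=t_1/N$ and $s_k=kh$. We define $\mathbf u_N$ and

$$
e(t):=\int_0^t\big[g(s,u_N(s))-g(s,\sigma(s))\big]\,ds
$$

from left to right. On $[s_k,s_{k+1})$, let $u_N$ equal a point $w_k$ that minimizes $\langle e(s_k),g(s_k,w)\rangle$ over $w\in U$.

For $t$ in this interval, put $d(t):=g(s_k,w_k)-g(s_k,\sigma(t))$. A minimum is at most an average, so $\langle e(s_k),d(t)\rangle\le0$. Moreover $|\dot e|\le 2M$, $|e|\le2Mt_1$ and $|\dot e-d|\le2\omega(h)$. Thus, a.e.,

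$$
\langle e(t),\dot e(t)\rangle\le\langle e(s_k),\dot e(t)-d(t)\rangle+\langle e(t)-e(s_k),\dot e(t)\rangle\le4Mt_1\omega(h)+4M^2h.
$$

Integrating gives $\|\mathbf e\|_\infty^2\le8Mt_1\big(t_1\omega(h)+Mh\big)$, which tends to $0$ as $N\to\infty$.

Let $\mathbf x_N$ be the trajectory of $\mathbf u_N$. Subtracting the integral forms of (2) and using B.1,

$$
|x_N(t)-x(t)|\le\|\mathbf e\|_\infty+K_f\int_0^t|x_N(s)-x(s)|\,ds.
$$

By Gronwall's inequality, $\mathbf x_N\to\mathbf x$ uniformly. The integral terms of $J(\mathbf u_N)$ and $J(\boldsymbol\sigma)$ differ by at most

$$
\|\mathbf e\|_\infty+\int_0^{t_1}\big|L_r(s,x_N(s),u_N(s))-L_r(s,x(s),u_N(s))\big|\,ds.
$$

Since $L_r$, $\Psi$ and $L_{mx}$ are uniformly continuous when the state is restricted to $B_0$, all three terms of $J$ converge. $\square$

## IV. Approximation by smooth control problems

For $\boldsymbol\sigma\in\mathscr S$, define the penalized quantity and its running maximum by

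$$
\ell_{\boldsymbol\sigma}(t):=L_{mx}(t,x_{\boldsymbol\sigma}(t)),\qquad y^0_{\boldsymbol\sigma}(t):=\max_{0\le s\le t}\ell_{\boldsymbol\sigma}(s).
$$

The function $\ell_{\boldsymbol\sigma}$ is Lipschitz. By the chain rule, a.e.,

$$
\dot\ell_{\boldsymbol\sigma}(t)=\Delta_{mx}(t,x_{\boldsymbol\sigma}(t),\sigma(t)),\qquad\text{where }\ \Delta_{mx}:=\partial_tL_{mx}+\langle\nabla_xL_{mx},f\rangle.
$$

### A. The smooth control problems

Following [1], fix a Lipschitz nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. For $\delta>0$, let

$$
\psi_\delta(d):=\begin{cases}0,&d<-\delta,\\ \phi(1+d/\delta),&-\delta\le d\le0,\\ 1,&d>0.\end{cases}
$$

The smoothed running maximum $\mathbf y^\delta_{\boldsymbol\sigma}$ is the solution of

$$
\dot y(t)=\big(\dot\ell_{\boldsymbol\sigma}(t)\big)^+\,\psi_\delta\big(\ell_{\boldsymbol\sigma}(t)-y(t)\big),\qquad y(0)=L_{mx}(0,x_0). \tag{3}
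$$

It exists and is unique because the right-hand side is bounded, measurable in $t$ and Lipschitz in $y$. Appendix A compares (3) with the notation of [1].

For $\delta\ge0$, define

$$
\Gamma(\boldsymbol\sigma,\delta):=\int_0^{t_1}L_r(t,x_{\boldsymbol\sigma}(t),\sigma(t))\,dt+\Psi(x_{\boldsymbol\sigma}(t_1))-y^\delta_{\boldsymbol\sigma}(t_1),
$$

and the pure and relaxed values

$$
v_p^\delta:=\sup_{\mathbf u\in\mathcal U}\Gamma(\mathbf u,\delta),\qquad \Gamma^*(\delta):=\sup_{\boldsymbol\sigma\in\mathscr S}\Gamma(\boldsymbol\sigma,\delta).
$$

For $\delta>0$ these are the smooth problems. For $\delta=0$ we recover $\Gamma(\cdot,0)=J$ and $\Gamma^*(0)=v_r$.

### B. Convergence

We use the following elementary fact.

> **(P)** If $z$ is absolutely continuous on $[0,t]$, $z(0)\le0$, and $\dot z\le0$ a.e. on $\{z>0\}$, then $z\le0$ on $[0,t]$.

Indeed, if $z(b)>0$ and $a$ is the last zero of $z$ before $b$, then $z(b)=\int_a^b\dot z\le0$, a contradiction.

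**Lemma 2 (Uniform tracking).** *Assume B.0–B.2. For all $\boldsymbol\sigma\in\mathscr S$, $\delta>0$ and $t\in T$,*

$$
y^0_{\boldsymbol\sigma}(t)\le y^\delta_{\boldsymbol\sigma}(t)\le y^0_{\boldsymbol\sigma}(t)+\delta.
$$

**Proof:** Fix $t$ and drop the subscript $\boldsymbol\sigma$.

First take $z=\ell-y^\delta$, so that $z(0)=0$. Where $z>0$, the factor $\psi_\delta$ in (3) equals $1$, so $\dot z=\dot\ell-(\dot\ell)^+\le0$. By (P), and since $y^\delta$ is nondecreasing, $\ell(s)\le y^\delta(s)\le y^\delta(t)$ for all $s\le t$. This is the lower bound.

Next take $z(s)=y^\delta(s)-y^0(t)-\delta$ on $[0,t]$, so that $z(0)<0$. Where $z(s)>0$, we have $\ell(s)-y^\delta(s)<-\delta$, so $\dot z(s)=0$. By (P), $z(t)\le0$. This is the upper bound. $\square$

The main result follows at once.

**Theorem 1 (Approximation and convergence).** *Assume B.0–B.2, and let $\delta>0$ and $\eta\ge0$. Then*

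$$
\Gamma^*(0)-\delta\le v_p^\delta\le\Gamma^*(\delta)\le\Gamma^*(0). \tag{4}
$$

*Every pure or relaxed control $\boldsymbol\sigma$ with $\Gamma(\boldsymbol\sigma,\delta)\ge v_p^\delta-\eta$ satisfies*

$$
0\le\Gamma^*(0)-J(\boldsymbol\sigma)\le\delta+\eta. \tag{5}
$$

*In particular, if $\delta_k\to0$ and $\mathbf u_k^*\in\mathcal U$ is optimal for the smooth problem with parameter $\delta_k$, then*

$$
|\Gamma(\mathbf u_k^*,0)-\Gamma^*(0)|\le\delta_k\longrightarrow0. \tag{6}
$$

**Proof:** Lemma 2 at $t=t_1$ gives $J-\delta\le\Gamma(\cdot,\delta)\le J$ on $\mathscr S$. Taking suprema gives $v_p-\delta\le v_p^\delta\le\Gamma^*(\delta)\le v_r$, which is (4) by Lemma 1. For $\boldsymbol\sigma$ as in the statement,

$$
\Gamma^*(0)\ge J(\boldsymbol\sigma)\ge\Gamma(\boldsymbol\sigma,\delta)\ge v_p^\delta-\eta\ge\Gamma^*(0)-\delta-\eta.
$$

This is (5), and the case $\eta=0$ gives (6). $\square$

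The limit in (6) is [1, Theorem 4], whose proof is now complete.

### C. Exact and numerical solutions

For each $\eta>0$, pure controls satisfying the hypothesis of (5) exist by the definition of $v_p^\delta$. A numerical solution with objective error at most $\eta$ is therefore $\epsilon$-optimal for (1) whenever $\delta+\eta\le\epsilon$.

For $\eta=0$ there may be no such pure control, as a version of the classical Bolza example shows.

**Example 1.** Take $n=1$, $t_1=1$, $x_0=0$, $U=[-1,1]$, and

$$
f=u,\qquad L_r=u^2-|x|,\qquad L_{mx}=\Psi=0.
$$

These data satisfy A.0–A.5 of [1]. They are continuous, globally Lipschitz in $x$ and of linear growth, and $f(t,x,U)$ is convex. Here $y^\delta\equiv0$, so for every $\delta$,

$$
\Gamma(\mathbf u,\delta)=\int_0^1\big(u(t)^2-|x(t)|\big)\,dt\le1.
$$

Alternating $u=\pm1$ on $N$ equal intervals gives at least $1-1/N$, so $v_p^\delta=1$. A pure control attaining this value would have both $x\equiv0$ and $|\dot x|=|u|=1$ a.e., which is impossible.

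Thus convexity of $f(t,x,U)$ is not enough for [1, Lemma 2(ii)]. The standard remedy includes the running reward in the convexity condition.

- **B.3** For each $(t,x)$, the set $Q(t,x):=\{(f(t,x,w),r):w\in U,\ r\le L_r(t,x,w)\}$ is convex.

**Proposition 1 (Exact optimizers).** *Assume B.0–B.3. For every $\delta>0$, some pure control attains $v_p^\delta$.*

The proof is in Appendix B.

## V. Queueing control: an explicit guarantee

The fluid queue of [1, Section V] has a continuous arrival rate $\alpha$, control set $U=[0,\bar u]$, a linear terminal reward, and

$$
f=\alpha(t)-(\alpha(t)+x)u,\qquad L_r=-\rho x-\big((\alpha(t)+x)u-\mu_{id}\big)^2.
$$

The peak cost is $\beta\max_tx(t)$, and we take $\beta>0$. It is smoothed to $\beta y^\delta(t_1)$, where $y^\delta$ solves (3) with $L_{mx}=x$. Since $\psi_{\beta\delta}(\beta d)=\psi_\delta(d)$, this is our smooth problem with $L_{mx}=\beta x$ and parameter $\beta\delta$.

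Assumptions B.0–B.2 hold. So does B.3, because $U$ is an interval, $f$ is affine in $u$, and $L_r$ is concave in $u$. By Proposition 1 the smooth queueing problem has a pure optimizer. By Theorem 1 every such optimizer is $\beta\delta$-optimal for the original queueing problem.

## VI. Conclusions

The smoothing of [1] lowers the objective by an amount between $0$ and $\delta$, whatever the control. Together with the equality of the pure and relaxed values, this proves the convergence theorem under B.0–B.2, with error at most $\delta$ plus the optimization tolerance. Convexity enters only when one wants the smooth problem to have an exact pure optimizer.

## Appendix

### A. Conventions in equation (3)

*Initial value.* The smooth problem in [1] is displayed with $y^\delta(0)=x_0$, while the proof of [1, Theorem 3] uses $y^\delta(0)=L_{mx}(0,x_0)$. The two agree when $L_{mx}=x$. In general the second is the one required.

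For example, take $\dot x=u\in[0,1]$, $t_1=1$, $x_0=0$, $L_r=0$, $\Psi=x/2$ and $L_{mx}=x-2$. Starting from $y^\delta(0)=0$ would give $y^\delta\equiv0$ for all $\delta<1$. The smooth optimizer would then be $u\equiv1$, with $J=3/2$, whereas $v_p=2$.

*Positive part.* For a relaxed control, (3) takes the positive part after averaging $\Delta_{mx}$, as displayed in [1]. One could instead average $\Delta_{mx}^+$. This changes nothing for pure controls, and otherwise replaces $(\dot\ell)^+$ by a bounded coefficient $a\ge(\dot\ell)^+$. The proof of Lemma 2 uses only $a\ge0$ and $a\ge\dot\ell$, so Theorem 1 holds under either convention.

### B. Proof of Proposition 1

We use Filippov's existence theorem in the following form [7, Theorem 9.3.i].

> Let $B\subset\mathbb R^d$ and $V\subset\mathbb R^m$ be compact. Let $F:T\times B\times V\to\mathbb R^d$, $R:T\times B\times V\to\mathbb R$ and $G:B\to\mathbb R$ be continuous. Suppose that $\{(F(t,\xi,v),r):v\in V,\ r\le R(t,\xi,v)\}$ is convex for each $(t,\xi)$. Consider the pairs of a measurable control $v:T\to V$ and a solution $\xi:T\to B$ of $\dot\xi=F(t,\xi,v)$ with a prescribed initial value. If there is such a pair, then $\int_TR(t,\xi,v)\,dt+G(\xi(t_1))$ attains its maximum over these pairs.

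We convexify with an extra control and then remove it by comparison, as in the proof of [3, Proposition 4.2]. Put $y_0=L_{mx}(0,x_0)$, $C=\max_{T\times B_0\times U}|\Delta_{mx}|$, and

$$
b(t,x,y,w):=\Delta_{mx}(t,x,w)^+\,\psi_\delta(L_{mx}(t,x)-y).
$$

For $x\in B_0$ we have $0\le b\le C$, and $b$ is nonincreasing in $y$. With controls $(u,\lambda)\in U\times[0,1]$, consider the system

$$
\dot x=f(t,x,u),\qquad \dot y=(1-\lambda)\,b(t,x,y,u)+\lambda C,\qquad (x,y)(0)=(x_0,y_0),
$$

and the payoff $\int_TL_r\,dt+\Psi(x(t_1))-y(t_1)$. All trajectories stay in $B=B_0\times[y_0,y_0+Ct_1]$.

The set in Filippov's theorem consists of the triples $(\zeta,q,r)$ such that $(\zeta,r)\in Q(t,x)$ and

$$
\big(\partial_tL_{mx}+\langle\nabla_xL_{mx},\zeta\rangle\big)^+\,\psi_\delta(L_{mx}-y)\le q\le C.
$$

It is convex, by B.3 and because the left-hand side is convex in $\zeta$. Hence there is an optimal control $(\mathbf u,\boldsymbol\lambda)$, with trajectory $(\mathbf x,\mathbf y)$. Its payoff is at least $v_p^\delta$, since $\lambda\equiv0$ gives the smooth problem.

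Let $z=y^\delta_{\mathbf u}-y$, so that $z(0)=0$. Where $z>0$,

$$
\dot z\le b(t,x,y^\delta_{\mathbf u},u)-b(t,x,y,u)\le0.
$$

By (P), $y^\delta_{\mathbf u}(t_1)\le y(t_1)$. Therefore $\Gamma(\mathbf u,\delta)$ is at least the optimal payoff above, and so it equals $v_p^\delta$. $\square$

## References

[1] M. Dhiman, V. Kavitha, and N. Hemachandra, "Optimal control with $L^\infty$ and integral cost functionals," arXiv:2608.14316, 2026.

[2] E. N. Barron and H. Ishii, "The Bellman equation for minimizing the maximum cost," *Nonlinear Analysis*, vol. 13, pp. 1067–1090, 1989.

[3] E. Molina, A. Rapaport, and H. Ramírez, "Equivalent formulations of optimal control problems with maximum cost and applications," arXiv:2202.12545, 2022.

[4] T. Geiger, D. Wachsmuth, and G. Wachsmuth, "Optimal control of ODEs with state suprema," arXiv:1810.11402, 2018.

[5] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

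[6] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[7] L. Cesari, *Optimization—Theory and Applications*. Springer, 1983.
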